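# CONSERVATIVE COVERAGE BY CLOSING GAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kurtosis-guided denoising score matching is motivated by a coverage theorem: among all rearrangements of a density on the line, the symmetric decreasing one is least likely to leave its highest-density region under Gaussian noise. The existing proof quotes the Riesz rearrangement inequality and uses the heat equation to show that coverage grows strictly with the noise scale. We prove the full theorem with neither tool. A highest-density region is nested with every superlevel set of the density, so only nested pairs of sets need to be compared. For such a pair, we close the gaps of the larger set and then center the smaller one. Strict monotonicity follows by conditioning on the noise. The proof is self-contained and applies directly to every density, including those that are unbounded, discontinuous, or have plateaus.

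## 1 INTRODUCTION

A denoising model is trained where its corrupted inputs fall. In anomaly detection, it therefore matters how often noise carries a normal observation into a region of low density. Anonymous (2026) call this probability *coverage* and use it to motivate the noise scales of their detector, K-DSM. Their main theorem (Theorem 1, restated in their Appendix B.2) shows that the symmetric decreasing rearrangement is the worst case for coverage. It also identifies the least noise that meets a given target in this worst case.

Their argument is short because it quotes the Riesz rearrangement inequality (Riesz, 1930; Lieb & Loss, 2001), which contains the main difficulty. That inequality concerns three unrelated functions. In the coverage problem, however, the noise density is already symmetric decreasing, and the region is cut out by the data density itself. We use these two facts to give a direct proof. Our contributions are:

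- **The coverage bound from one explicit map.** We replace the Riesz inequality by two pointwise comparisons, both made through a classical map that closes the gaps of a set.
- **Strict monotonicity without derivatives.** The same fact about sliding windows that we use for the bound also replaces the heat equation.
- **The complete statement.** We cover every density, every highest-density region, and every noise scale, together with attainment of the bound and minimality of the calibrated scale.

## 2 COVERAGE BY CLOSING GAPS

**Rearrangement.** All sets are measurable subsets of $\mathbb R$, and $|E|$ is the Lebesgue measure of $E$. When $|E|<\infty$, put $E^\star=(-|E|/2,|E|/2)$. A function is *symmetric decreasing* if it is a nonincreasing function of $|x|$. For a probability density $p$ and $t>0$, the set $E_t=\{p>t\}$ has measure at most $1/t$, and

$$p=\int_0^\infty 1_{E_t}\,dt,\qquad p^\star:=\int_0^\infty 1_{E_t^\star}\,dt. \tag{1}$$

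The second formula defines the symmetric decreasing rearrangement of $p$. It is a probability density by Tonelli's theorem.

**Highest-density regions.** Fix $\tau\in(0,1)$. A set $A$ with $\int_A p=1-\tau$ is a *highest-density region* of $p$ if, for some $\lambda>0$,

$$p\ge\lambda\ \text{ on }A,\qquad p\le\lambda\ \text{ outside }A. \tag{2}$$

Any selection from the plateau $\{p=\lambda\}$ is allowed, and $0<|A|\le1/\lambda$. Changing $A$ by a null set affects none of the probabilities below, so we do not distinguish open from closed intervals. We also write $V_p(u)=\inf\{|B|:\int_Bp\ge u\}$.

### 2.1 The Coverage Theorem

**Theorem 1** (Conservative coverage; Anonymous, 2026)**.** *Let $p$ be any density on $\mathbb R$, let $A$ be any highest-density region of $p$ with mass $1-\tau$, and put $r=|A|/2$. Take $X\sim p$ and $X^\star\sim p^\star$, both independent of $Z\sim\mathcal N(0,1)$, and define $C(\sigma)=\Pr(|X^\star+\sigma Z|>r)$.*

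*(a) For all $\sigma>0$, $\Pr(X+\sigma Z\notin A)\ge C(\sigma)$.*

*(b) The interval $[-r,r]$ is a highest-density region of $p^\star$ with mass $1-\tau$, and this pair gives equality in (a). Moreover, $2r=V_p(1-\tau)=V_{p^\star}(1-\tau)$.*

*(c) On $[0,\infty)$, $C$ is continuous and strictly increasing, with $C(0)=\tau$ and $\lim_{\sigma\to\infty}C(\sigma)=1$.*

*(d) For each $\alpha\in(\tau,1)$, the equation $C(s)=\alpha$ has exactly one solution $s_p>0$. A scale $\sigma$ gives coverage at least $\alpha$ for every density with rearrangement $p^\star$, and each of its highest-density regions of mass $1-\tau$, if and only if $\sigma\ge s_p$.*

### 2.2 Structure of the Argument

*Proof sketch.* Part (a) takes three steps:

1. **Reduction to nested sets.** By Eq. (1), it is enough to compare the Gaussian interaction of $E_t$ and $A$ with that of $E_t^\star$ and $A^\star$. By Eq. (2), one of $E_t$ and $A$ contains the other.
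2. **Closing the gaps.** Push the larger set together into a centered interval, carrying the smaller set with it. Lengths are preserved and no distance grows, so the interaction cannot decrease.
3. **Centering the smaller set.** The interaction of a point with an interval decreases with its distance from the midpoint. Moving the smaller set to the center therefore cannot decrease the interaction either.

For part (c), $1-C(\sigma)$ is the average mass that $p^\star$ assigns to a window of radius $r$ centered at $\sigma|Z|$. Increasing $\sigma$ moves this window away from the mode. Part (b) follows from nesting, and part (d) combines the others. Appendix A gives the complete proof.

## 3 RELATED WORK

**Proofs of the Riesz inequality.** The inequality states that $\iint f(x)k(x-y)h(y)\,dx\,dy$ does not decrease when the nonnegative functions $f,k,h$, vanishing at infinity, are replaced by their rearrangements. Riesz (1930) proved it on the line. Christ (2013, Section 10) presents a proof by truncating sets, a device related to Riesz's work. Brascamp et al. (1974) deform finite unions of intervals by a flow and then pass to general sets; see also Lieb & Loss (2001). For a symmetric decreasing kernel, polarization gives another route (Baernstein & Taylor, 1976; Burchard & Hajaiej, 2006). Frank (2022) surveys the subject. Our Lemma 2 is a special case of the Riesz inequality, so its statement is not new.

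**Contractions and monotone maps.** The map $x\mapsto|F\cap(-\infty,x]|$ is classical. In potential theory, it shows that an interval minimizes logarithmic capacity among compact subsets of the line with a given length (Ransford, 1995, Section 5.3). That argument is the closest precedent for ours, and it immediately gives Lemma 2 for two equal sets. More recently, Aishwarya et al. (2023) study when a contraction increases concentration after noise is added, and Clark & Laugesen (2026) compare Riesz energies on the line through monotone maps. What we add is the observation that one gap-closing map handles two nested sets at once, and that coverage involves only such pairs.

**Symmetric unimodal densities.** Lemma 1 is the one-dimensional case of the inequality of Anderson (1955). Deducing weak monotonicity by conditioning on the noise also goes back to that paper. Our centering step is the exchange argument behind the bathtub principle (Lieb & Loss, 2001, Theorem 1.14). We prove each of these facts where we use it.

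## 4 COMPARISON OF PROOFS

**The coverage bound.** Table 1 lists what each route to part (a) requires when written out in full. The shortest earlier route we know is truncation. It decomposes the kernel as well as the density, truncates two sets by an amount chosen from three lengths, and separately treats lengths that violate a triangle inequality. Closing gaps leaves the kernel intact, has no parameter to choose, and works the same way for all lengths.

Table 1: Routes to Theorem 1(a). The first three prove more general inequalities.

| Route | Main step | Further work |
|---|---|---|
| Interval flow | Monotonicity along a deformation | Decompose the kernel, restart when intervals merge, approximate general sets |
| Polarization | Two-point inequality | Reach the rearrangement by compactness or convergence |
| Truncation | Bound on the loss from truncating two sets | Decompose the kernel, choose the truncation, split into cases, check exactness for intervals |
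| Closing gaps | One contraction | Exchange two sets of equal length |

**Strict monotonicity.** Anonymous (2026) differentiate the Gaussian convolution and apply the heat equation. They determine the sign of the resulting spatial derivative through a layer-cake decomposition, with a further interchange of derivative and integral, and then treat the two limits separately. Here continuity, both limits, and strictness all come from the single identity in Eq. (5).

## 5 CONCLUSION

The coverage theorem behind K-DSM follows from the nesting of superlevel sets, one contraction, and the monotonicity of a sliding window. The proof assumes only basic measure theory.

**Limitations.** The argument does not prove the general Riesz inequality, since it needs both the order of the line and the nesting of the two sets. Our claim of simplicity rests on the comparison in Section 4. We know of no earlier appearance of this proof, but its ingredients are classical. We do not revisit the kurtosis expansion or the score-estimation bound of Anonymous (2026).

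## APPENDIX

## A COMPLETE PROOFS

### A.1 Sliding windows and nested sets

**Lemma 1** (Sliding window)**.** *Let $f$ be a symmetric decreasing density and let $b>0$. Then $W(u)=\int_{u-b}^{u+b}f$ is continuous and symmetric decreasing, and it tends to $0$ as $u\to\infty$.*

*Proof.* Continuity and the limit hold because $f$ is integrable, and $W$ is even because $f$ is. For $0\le u<v$,

$$W(v)-W(u)=\int_u^v\big[f(s+b)-f(s-b)\big]\,ds\le0,$$

since $s+b\ge|s-b|$ for $s\ge0$. □

**Lemma 2** (Nested sets)**.** *Let $k$ be a symmetric decreasing density and put $J(E,F)=\int_E\int_Fk(x-y)\,dy\,dx$. If $E$ and $F$ have finite measure and one contains the other, then $J(E,F)\le J(E^\star,F^\star)$.*

*Proof.* Since $J$ is symmetric, assume $E\subseteq F$. Write $|E|=2a$ and $|F|=2b$, where we may assume $b>0$. Define

$$T(x)=|F\cap(-\infty,x]|-b.$$

This map is nondecreasing, has limits $\pm b$ at $\pm\infty$, and satisfies $|T(x)-T(y)|\le|x-y|$. For $|u|<b$, the set $\{T\le u\}$ is therefore a half-line $(-\infty,x_u]$ with $T(x_u)=u$, and so $|F\cap\{T\le u\}|=u+b$. Thus $T$ carries Lebesgue measure on $F$ to Lebesgue measure on $(-b,b)$.

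In particular, $G=\{x\in F:|T(x)|<a\}$ has measure $2a=|E|$. The function $g(u)=\int_{-b}^bk(u-v)\,dv$ is symmetric decreasing by Lemma 1. Now

$$\begin{aligned}
J(E,F)&\le\int_E\int_Fk\big(T(x)-T(y)\big)\,dy\,dx=\int_Eg(T(x))\,dx\\
&\le\int_Gg(T(x))\,dx=\int_{-a}^ag(u)\,du=J(E^\star,F^\star).
\end{aligned}\tag{3}$$

The first inequality holds because $T$ increases no distance. For the second, $E\setminus G$ and $G\setminus E$ have equal measure, while $g\circ T\ge g(a)$ on $G$ and $g\circ T\le g(a)$ on $F\setminus G\supseteq E\setminus G$. □

### A.2 Proof of Theorem 1

By Eq. (2), every superlevel set is nested with $A$:

$$A\subseteq E_t\quad(t<\lambda),\qquad E_t\subseteq A\quad(t\ge\lambda). \tag{4}$$

**(a) The bound.** Let $k$ be the density of $\sigma Z$. Eq. (1), Tonelli's theorem, and Lemma 2 give

$$\Pr(X+\sigma Z\in A)=\int_0^\infty J(E_t,A)\,dt\le\int_0^\infty J(E_t^\star,A^\star)\,dt=1-C(\sigma).$$

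**(b) Attainment.** The inclusions in Eq. (4) pass to the starred sets. By Eq. (1), it follows that $p^\star\ge\lambda$ on $A^\star$ and $p^\star\le\lambda$ outside $A^\star$. Nesting also gives

$$|E_t^\star\cap A^\star|=\min(|E_t|,|A|)=|E_t\cap A|,$$

and integrating over $t$ yields $\int_{A^\star}p^\star=\int_Ap=1-\tau$. Hence $A^\star=(-r,r)$ is a highest-density region of $p^\star$. Its coverage is $C(\sigma)$ by definition.

For any set $B$ of finite measure, Eq. (2) gives $\int_B(p-\lambda)\le\int_A(p-\lambda)$. If $\int_Bp\ge1-\tau$, this forces $|B|\ge|A|$. Thus $V_p(1-\tau)=2r$, and the same argument applies to $p^\star$ and $A^\star$.

**(c) Monotonicity.** Put $W(u)=\int_{u-r}^{u+r}p^\star$. Lemma 1 applies to $W$, and $W(0)=1-\tau$ by (b). Conditioning on $Z$ gives

$$C(\sigma)=1-\mathbb E\,W(\sigma|Z|). \tag{5}$$

Hence $C(0)=\tau$. By bounded convergence, $C$ is continuous on $[0,\infty)$ and tends to $1$.

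For $0<\sigma<\sigma'$, the function $D(z)=W(\sigma z)-W(\sigma'z)$ is continuous and nonnegative on $(0,\infty)$. If it vanished identically, then $W(q^n)$, with $q=\sigma'/\sigma$, would take the same value for all $n\in\mathbb Z$. This is impossible, because it tends to $0$ as $n\to\infty$ and to $1-\tau$ as $n\to-\infty$. So $D>0$ on some open interval, and

$$C(\sigma')-C(\sigma)=\mathbb E\,D(|Z|)>0.$$

By continuity at $0$, $C$ is strictly increasing on all of $[0,\infty)$.

**(d) The least sufficient scale.** Part (c) and the intermediate value theorem give the unique root $s_p>0$. By (b), the radius $r$, and hence the function $C$, depend only on $p^\star$ and $\tau$. By (a) and (b), $C(\sigma)$ is then the minimum coverage over all densities with rearrangement $p^\star$ and all their highest-density regions of mass $1-\tau$. By (c), this minimum is at least $\alpha$ exactly when $\sigma\ge s_p$. □
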